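\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
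\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\DeclareMathOperator{\avg}{avg}

\title{A Short Convergence Proof of Generalized Edge-Consensus Learning
via a Slowly Moving Reference Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized learning becomes harder when the nodes hold data from different distributions.
Takezawa, Niwa, and Yamada introduced the Generalized Edge-Consensus Learning (G-ECL)
and proved non-convex, convex, and strongly convex rates that are unaffected by this heterogeneity.
However, their proof builds and unrolls two different Lyapunov recursions,
one for convex and one for non-convex objectives.
In this work, we prove their theorem with a single consensus estimate that serves all three cases.
The idea is to measure the local parameters against an exponential moving average of their mean.
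Both error variables then contract under the same matrix,
and the motion of the reference point is proportional to the error itself,
so the estimate follows from geometric series and the triangle inequality.
The proof is self-contained.
It also improves the dependence of the non-convex rate on the network,
and it allows an initialization in the convex cases that does not involve the optimal solution.
\end{abstract}

\section{Introduction}
In decentralized learning, the nodes of a network train a common model
while keeping their data local and exchanging messages only with their neighbors.
The basic method is the Gossip algorithm \citep{lian2017can},
which alternates stochastic gradient steps with local averaging.
Its rate deteriorates as the local objectives move apart \citep{koloskova2020unified}.

The Edge-Consensus Learning (ECL) \citep{niwa2020edge} is a primal-dual method designed for such heterogeneous data.
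\citet{takezawa2022theoretical} rewrote it as a Gossip algorithm with a gradient correction
and decoupled its hyperparameters, which gives the Generalized ECL (G-ECL).
Their main theorem \citep[Theorem 3]{takezawa2022theoretical} bounds the error of the G-ECL
in the non-convex, convex, and strongly convex cases with no assumption on heterogeneity.

The difficulty in that theorem is to bound the distance of the local parameters from their mean.
The original proof derives a recursion for this distance and another for the error of the correction,
combines them into a Lyapunov function, and unrolls the result.
It does all of this twice, because the correction is compared with the gradients at the optimal solution in the convex cases
and with the gradients at the current mean in the non-convex case.
Analyses of the closely related gradient tracking method use the same two reference points
\citep{alghunaim2022unified,alghunaim2026spectral}.
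Each has a drawback.
The optimal solution does not move, but it is of little use without convexity.
The current mean needs no convexity, but it moves by a stochastic gradient step, which has to be estimated in turn.

In this work, we use a third reference point, which \textbf{follows the mean at the speed at which the network mixes}.
It needs no convexity, and its motion is a small multiple of the error that we want to bound.
As a result, the error satisfies one scalar inequality of the form $y \leq \frac12 y + (\text{input})$.
Table \ref{table:comparison} compares the two analyses.

The paper makes three contributions.
\begin{itemize}
\item We rewrite the G-ECL around the slowly moving reference point as two linear recursions with a common contraction (Sec. \ref{sec:reformulation}).
\item We derive all three rates from one consensus estimate, with no Lyapunov function, diagonalization, or division of time into blocks (Sec. \ref{sec:results} and \ref{sec:proof_main}).
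\item We obtain a slightly stronger theorem at no extra cost (Sec. \ref{sec:discussion}).
\end{itemize}

\textbf{Notation:}
The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.
The all-ones vector in $\mathbb{R}^n$ is $\one$, the identity matrix is $\bI$,
and $\bJ \coloneqq \frac1n \one\one^\top$ is the averaging projection.

\begin{table}[t]
\caption{Two analyses of the G-ECL. The symbols are defined in Sec. \ref{sec:preliminary}--\ref{sec:results}.}
\label{table:comparison}
\centering
\begin{tabular}{lcc}
\toprule
 & \citet{takezawa2022theoretical} & This work \\
\midrule
Reference point & $\x^\star$ (convex), $\xb^{(r)}$ (non-convex) & $\z^{(r)}$ (all cases) \\
Consensus estimate & two Lyapunov recursions & one norm inequality \\
$\tilde\sigma^2$, convex cases & $(1+b'/p^2)\sigma^2$ & $(1+b'/p^2)\sigma^2$ \\
$\tilde\sigma^2$, non-convex case & $(1+b'/p^3)\sigma^2$ & $(1+b'/p^2)\sigma^2$ \\
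Initial correction, convex cases & gradients at $\x^\star$ & gradients at $\x^\star$ or $\xb^{(0)}$ \\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminary}
\label{sec:preliminary}
This section recalls the problem and the algorithm. Earlier analyses are reviewed in Sec. \ref{sec:related}.

\subsection{Problem Setting}
The nodes $1,\dots,n$ of an undirected graph seek to solve
\begin{align*}
\min_{\x\in\mathbb{R}^d} f(\x), \qquad
f \coloneqq \frac1n\sum_{i=1}^n f_i, \qquad
f_i(\x) \coloneqq \E_{\xi_i\sim\mathcal{D}_i} F_i(\x;\xi_i).
\end{align*}
Node $i$ samples from its own distribution $\mathcal{D}_i$ and communicates with its set of neighbors $\mathcal{N}_i$.

\subsection{Generalized Edge-Consensus Learning}
The G-ECL has three independent hyperparameters:
a step size $\eta$ (written $\eta'$ in \citep{takezawa2022theoretical}),
a symmetric doubly stochastic mixing matrix $\bW$ supported on the edges and the diagonal,
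and edge weights $\alpha_{i|j}=\alpha_{j|i}\geq 0$.
Node $i$ holds a parameter $\x_i$ and a correction $\mathbf{c}_i$.
In round $r$, it computes $\mathbf{g}_i^{(r)} \coloneqq \nabla F_i(\x_i^{(r)};\xi_i^{(r)})$
and $\tilde{\x}_i^{(r)} \coloneqq \sum_j W_{ij}\x_j^{(r)}$, and then sets
\begin{align*}
\x_i^{(r+1)} &= \tilde{\x}_i^{(r)} - \eta\,(\mathbf{g}_i^{(r)}-\mathbf{c}_i^{(r)}), \\
\mathbf{c}_i^{(r+1)} &= \sum_{j} W_{ij}(\mathbf{c}_j^{(r)}-\mathbf{g}_j^{(r)}) + \mathbf{g}_i^{(r)}
 + \sum_{j\in\mathcal{N}_i}\frac{\alpha_{i|j}}{2}(\tilde{\x}_j^{(r)}-\tilde{\x}_i^{(r)}).
\end{align*}
Let $\bX,\bC,\bG,\nabla f(\bX)\in\mathbb{R}^{d\times n}$ have the columns $\x_i,\mathbf{c}_i,\mathbf{g}_i,\nabla f_i(\x_i)$,
and let $\xb\coloneqq\frac1n\bX\one$.
Let $\bLam$ be the graph Laplacian with edge weights $\alpha_{i|j}/2$, so that $\bLam\bJ=\bJ\bLam=\mathbf{0}$.
The updates read
\begin{align}
\label{eq:X}
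\bX^{(r+1)} &= \bX^{(r)}\bW - \eta\,(\bG^{(r)}-\bC^{(r)}), \\
\label{eq:C}
\bC^{(r+1)} &= \bC^{(r)}\bW + \bG^{(r)}(\bI-\bW) - \bX^{(r)}\bW\bLam .
\end{align}
Given two points $\xb^{(0)},\z^{(0)}\in\mathbb{R}^d$, we start every node from
\begin{align}
\label{eq:init}
\x_i^{(0)}=\xb^{(0)}, \qquad \mathbf{c}_i^{(0)}=\nabla f_i(\z^{(0)})-\nabla f(\z^{(0)}).
\end{align}
Both initializations of \citep{takezawa2022theoretical} have this form:
$\z^{(0)}=\xb^{(0)}$ in the non-convex case, and $\z^{(0)}$ is a minimizer of $f$ in the convex cases.

\section{Reformulation with Slowly Moving Reference Point}
\label{sec:reformulation}
Fix $p\in(0,1]$, which will be the mixing parameter of Assumption \ref{as:mixing}.
Our reference point, used only in the analysis, is the moving average
\begin{align}
\label{eq:z}
\z^{(r+1)} \coloneqq (1-p)\,\z^{(r)} + p\,\xb^{(r)}.
\end{align}
Put $\bZ^{(r)}\coloneqq\z^{(r)}\one^\top$ and $\bH^{(r)}\coloneqq\nabla f(\bZ^{(r)})(\bI-\bJ)$.
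The $i$-th column of $\bH^{(r)}$ is $\nabla f_i(\z^{(r)})-\nabla f(\z^{(r)})$, the ideal correction at the reference point.
We center the three variables as follows:
\begin{align*}
\bY \coloneqq \bX-\bZ, \qquad \bU \coloneqq \bC-\bH, \qquad \bB \coloneqq \bG-\bH.
\end{align*}

\begin{lemma}[Reformulation]
\label{lem:reform}
Let $\bV\coloneqq\bW-p\bJ$ and $\bQ^{(r)}\coloneqq\bY^{(r)}(\bW-\bJ)\bLam+\bH^{(r+1)}-\bH^{(r)}$.
Under Eq. \eqref{eq:init}, we have $\bU^{(0)}=\mathbf{0}$ and
\begin{align}
\label{eq:mean}
\xb^{(r+1)} &= \xb^{(r)} - \tfrac{\eta}{n}\bG^{(r)}\one, \\
\label{eq:Y}
\bY^{(r+1)} &= \bY^{(r)}\bV - \eta\,(\bB^{(r)}-\bU^{(r)}), \\
\label{eq:U}
\bU^{(r+1)} &= \bU^{(r)}\bV + \bB^{(r)}(\bI-\bW) - \bQ^{(r)}.
\end{align}
\end{lemma}
The proof is a substitution and is given in Sec. \ref{sec:proof_reform}.
Eq. \eqref{eq:z} has two effects.
First, it moves the eigenvalue $1$ of $\bW$ to $1-p$, so that $\bV$ contracts in every direction.
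Second, the reference point moves by exactly $p\bY^{(r)}\bJ$, so that $\bQ^{(r)}$ is bounded by a multiple of $\|\bY^{(r)}\|_F$.

\section{Setup}
\label{sec:setup}
We work under the assumptions of \citep{takezawa2022theoretical}, with the usual sampling conventions made explicit.

\begin{assumption}[Mixing Matrix]
\label{as:mixing}
For some $p\in(0,1]$, every $\bA\in\mathbb{R}^{d\times n}$ satisfies
$\|\bA(\bW-\bJ)\|_F^2\leq(1-p)\|\bA(\bI-\bJ)\|_F^2$.
\end{assumption}
\begin{assumption}[$L$-smoothness]
\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz, and $f^\star\coloneqq\inf f$ is finite.
\end{assumption}
\begin{assumption}[Bounded Gradient Noise]
\label{as:noise}
Given the samples drawn before round $r$, the columns of $\bN^{(r)}\coloneqq\bG^{(r)}-\nabla f(\bX^{(r)})$
are independent, have mean zero, and have expected squared norm at most $\sigma^2$.
\end{assumption}
\begin{assumption}[$\mu$-convexity]
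\label{as:convex}
For some $\mu\geq0$, each $f_i-\frac\mu2\|\cdot\|^2$ is convex, and $f$ has a minimizer $\x^\star$.
\end{assumption}

As in \citep{takezawa2022theoretical}, let $b\coloneqq\|\bLam\|_F^2$ and $b'\coloneqq\|\bI-\bW\|_F^2$. We also set
\begin{align}
\label{eq:s}
\tau\coloneqq\frac5p, \qquad
\kappa\coloneqq1+\tau\sqrt{b'}, \qquad
a\coloneqq\sqrt{(1-p)b}, \qquad
s\coloneqq14\kappa\tau L+2\tau^2a.
\end{align}

\section{Convergence Results}
\label{sec:results}
We now state the rates. Their proof occupies Sec. \ref{sec:proof_main}.

\subsection{Main Theorem}
\begin{theorem}
\label{thm:main}
Let Assumptions \ref{as:mixing}--\ref{as:noise} hold, and start the G-ECL from Eq. \eqref{eq:init}.
Let $R\geq1$ and $\tilde\sigma^2\coloneqq(1+\frac{b'}{p^2})\sigma^2$.
In each case below, the stated bound holds for some step size $\eta\leq\frac1s$.

\textbf{Non-convex:}
If $\z^{(0)}=\xb^{(0)}$, then with $r_0\coloneqq f(\xb^{(0)})-f^\star$,
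\begin{align*}
\frac1R\sum_{r=0}^{R-1}\E\|\nabla f(\xb^{(r)})\|^2
\leq\mathcal{O}\left(\sqrt{\frac{r_0\sigma^2L}{nR}}
+\left(\frac{r_0^2L^2\tilde\sigma^2}{pR^2}\right)^{\frac13}+\frac{sr_0}{R}\right).
\end{align*}

\textbf{General Convex:}
If Assumption \ref{as:convex} holds with $\mu=0$ and $\z^{(0)}\in\{\x^\star,\xb^{(0)}\}$,
then with $r_0\coloneqq\|\xb^{(0)}-\x^\star\|^2$,
\begin{align*}
\frac1R\sum_{r=0}^{R-1}\big(\E f(\xb^{(r)})-f^\star\big)
\leq\mathcal{O}\left(\sqrt{\frac{r_0\sigma^2}{nR}}
+\left(\frac{r_0^2L\tilde\sigma^2}{pR^2}\right)^{\frac13}+\frac{sr_0}{R}\right).
\end{align*}

\textbf{Strongly Convex:}
If Assumption \ref{as:convex} holds with $\mu>0$ and $\z^{(0)}\in\{\x^\star,\xb^{(0)}\}$,
then with $r_0\coloneqq\|\xb^{(0)}-\x^\star\|^2$, $w^{(r)}\coloneqq(1-\frac{\mu\eta}{2})^{-(r+1)}$, and $W_R\coloneqq\sum_{r=0}^Rw^{(r)}$,
\begin{multline*}
\sum_{r=0}^{R}\frac{w^{(r)}}{W_R}\big(\E f(\xb^{(r)})-f^\star\big)+\mu\,\E\|\xb^{(R+1)}-\x^\star\|^2 \\
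\leq\tilde{\mathcal{O}}\left(r_0s\exp\left[-\frac{\mu(R+1)}{2s}\right]
+\frac{\sigma^2}{\mu nR}+\frac{L\tilde\sigma^2}{p\mu^2R^2}\right).
\end{multline*}
The constants in $\mathcal{O}$ are absolute, and $\tilde{\mathcal{O}}$ also omits logarithmic factors.
\end{theorem}

\textbf{Limitation:}
Like the original theorem, Theorem \ref{thm:main} chooses $\eta$ after $\bW$ and $\{\alpha_{i|j}\}$ are fixed.
It makes no claim about the ECL itself, in which these three quantities are tied together.

\subsection{Discussion}
\label{sec:discussion}
We check that Theorem \ref{thm:main} contains \citep[Theorem 3]{takezawa2022theoretical}.

First, consider the constant $s$, which the original statement leaves unspecified.
The step size conditions in the original proof make it of order
\begin{align*}
\frac Lp+\frac{L\sqrt{b'}+\sqrt{(1-p)b}}{p^2}
\end{align*}
in the convex cases, with a further term $L/p^2$ in the non-convex case.
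Our $s$ has the displayed order in all three cases.
The strict inequality $\eta<\frac1s$ of the original statement costs nothing,
because the bound in Eq. \eqref{eq:Phi} is continuous in $\eta$.

Next, consider the exponent.
The original statement prints $\exp[-\mu(R+1)/s]$,
while its proof, like ours, yields $\exp[-\mu\eta(R+1)/2]$ with $\eta\leq\frac1s$.
Thus $s$ is to be read there up to an absolute factor, and we have made that factor explicit.
It cannot be dropped for these weights: even when $\sigma=0$, the term $r=0$ on the left-hand side is at least
$(1-\frac{\mu}{2s})^R(f(\xb^{(0)})-f^\star)/(R+1)$.

Finally, Theorem \ref{thm:main} is stronger in two further respects.
In the non-convex case, $\tilde\sigma^2$ contains $b'/p^2$ in place of $b'/p^3$.
In the convex cases, the choice $\z^{(0)}=\xb^{(0)}$ is allowed.
This choice requires exact gradients at the starting point and their average, but no knowledge of $\x^\star$.

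\section{Conclusion}
We gave a short proof of the convergence rates of the G-ECL.
Centering the algorithm at a moving average of the mean parameter
reduces the consensus analysis to one inequality that does not use convexity.
The three rates then follow from the usual descent argument for SGD.

\newpage
\appendix
\section{Related Work}
\label{sec:related}

\subsection{Gossip Algorithm}
Treating the mean parameter as an SGD sequence perturbed by the consensus distance is standard
\citep{lian2017can,koloskova2020unified}.
Lemma \ref{lem:descent} and the choice of the step size in Sec. \ref{sec:rates} follow
\citet{koloskova2020unified} and \citet{stich2019unified}.
We claim no novelty for them and include their proofs for completeness.

\subsection{Primal-Dual Algorithm}
\citet{rajawat2020primal} analyzed a primal-dual method of the ECL type for convex objectives.
The G-ECL, its matrix form, and the theorem reproved here are due to \citet{takezawa2022theoretical}.
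\citet{alghunaim2022unified} treat a family of primal-dual methods whose matrices are polynomials in $\bW$.
They center the dual variable at the gradients at $\xb^{(r)}$ and apply a similarity transformation.
In the G-ECL, $\bLam$ need not commute with $\bW$.

\subsection{Gradient Tracking Method}
When all $\alpha_{i|j}$ vanish, the G-ECL is a gradient tracking method \citep{lorenzo2016next,nedic2017achieving},
and we borrow several ideas from that literature.
Closing a loop of inequalities between weighted sequence norms is the small-gain argument,
which \citet{nedic2017achieving} used for deterministic strongly convex problems.
\citet{xin2021improved} bound the cumulative consensus error in the stochastic non-convex case.
\citet{koloskova2021improved} cover all three cases by proving a contraction over blocks of rounds,
and \citet{alghunaim2026lyapunov} gives a one-step Lyapunov analysis for time-varying networks.

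The closest technique to ours is that of \citet{alghunaim2026spectral}.
They write the disagreement as a convolution and use separate gains for the gradient perturbation and for the noise,
as we do in Lemma \ref{lem:filter}.
Their analysis is centered at $\x^\star$, concerns strongly convex objectives, and has no term in $\bLam$.

What we add is the reference point of Eq. \eqref{eq:z}, which we have not seen in these analyses.
It lets one such estimate handle the convex and non-convex cases together.
It can be viewed as a smooth version of a familiar device for methods with local steps,
where the iterates are compared with a point that is frozen for a block of steps \citep{karimireddy2020scaffold}.

\section{Proof of Lemma \ref{lem:reform}}
\label{sec:proof_reform}
\begin{proof}
Eq. \eqref{eq:init} says that $\bC^{(0)}=\bH^{(0)}$, so $\bU^{(0)}=\mathbf{0}$ and $\bC^{(0)}\bJ=\mathbf{0}$.
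Multiplying Eq. \eqref{eq:C} by $\bJ$ gives $\bC^{(r+1)}\bJ=\bC^{(r)}\bJ$.
Hence $\bC^{(r)}\bJ=\mathbf{0}$ for all $r$, and averaging the columns of Eq. \eqref{eq:X} gives Eq. \eqref{eq:mean}.

Since $\bZ^{(r)}\bW=\bZ^{(r)}\bJ=\bZ^{(r)}$, Eq. \eqref{eq:z} can be written as
$\bZ^{(r+1)}=\bZ^{(r)}\bW+p\bY^{(r)}\bJ$.
Subtracting this from Eq. \eqref{eq:X} and using $\bG-\bC=\bB-\bU$ gives Eq. \eqref{eq:Y}.

Finally, subtract the identity $\bH^{(r+1)}=\bH^{(r)}\bW+\bH^{(r)}(\bI-\bW)+(\bH^{(r+1)}-\bH^{(r)})$ from Eq. \eqref{eq:C}.
We have $\bU^{(r)}\bW=\bU^{(r)}\bV$ because $\bU^{(r)}\bJ=\mathbf{0}$, and
$\bX^{(r)}\bW\bLam=\bX^{(r)}(\bW-\bJ)\bLam=\bY^{(r)}(\bW-\bJ)\bLam$.
This gives Eq. \eqref{eq:U}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof_main}

\subsection{Additional Notation}
Throughout, Assumptions \ref{as:mixing}--\ref{as:noise} hold, $R\geq0$, and $0<\eta\leq\frac1s$.
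In the non-convex case, we put $\mu=0$.
Let $q\coloneqq(1-\frac{\mu\eta}2)^{-1}$, $w^{(r)}\coloneqq q^{r+1}$, and $W_R\coloneqq\sum_{r=0}^Rw^{(r)}$.
Since $\mu\eta\leq L\eta\leq\frac p{70}$, we have $1\leq q\leq1+\frac p2$.
For random sequences of scalars $\phi^{(r)}$ and of $d\times n$ matrices $\bA^{(r)}$, define
\begin{align*}
\avg\phi\coloneqq\sum_{r=0}^R\frac{w^{(r)}}{W_R}\,\E\phi^{(r)},
\qquad
\|\bA\|_w^2\coloneqq\frac1n\avg\|\bA\|_F^2 .
\end{align*}
Being an $L^2$ norm, $\|\cdot\|_w$ satisfies the triangle inequality.
It is finite for every sequence below, by Assumptions \ref{as:smooth} and \ref{as:noise} and induction on $r$.
We write
\begin{align*}
\Xi^{(r)}\coloneqq\frac1n\sum_{i=1}^n\|\x_i^{(r)}-\xb^{(r)}\|^2, \qquad
\h^{(r)}\coloneqq\frac1n\sum_{i=1}^n\nabla f_i(\x_i^{(r)}), \qquad
g^2\coloneqq\avg\|\nabla f(\xb)\|^2 .
\end{align*}
Smoothness, Jensen's inequality, and $\bX(\bI-\bJ)=\bY(\bI-\bJ)$ give
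\begin{align}
\label{eq:h}
\|\h^{(r)}-\nabla f(\xb^{(r)})\|^2\leq L^2\,\Xi^{(r)},
\qquad
\Xi^{(r)}\leq\tfrac1n\|\bY^{(r)}\|_F^2 .
\end{align}

\subsection{Technical Lemma}
Both recursions in Eqs. \eqref{eq:Y} and \eqref{eq:U} are solved by the linear operator
\begin{align*}
(\T\bA)^{(r)}\coloneqq\sum_{k=1}^{r}\bA^{(r-k)}\bV^{k-1}.
\end{align*}
The contribution of the initial value is the sequence $\bY_{\mathrm{init}}^{(r)}\coloneqq\bY^{(0)}\bV^r$.

\begin{lemma}[Geometric Series]
\label{lem:filter}
For every sequence $\bA$, and for the noise $\bN$ of Assumption \ref{as:noise},
\begin{align*}
\|\T\bA\|_w\leq\tau\|\bA\|_w, \qquad
\|\T\bN\|_w^2\leq\frac{\sigma^2}{p}, \qquad
\|\bY_{\mathrm{init}}\|_w^2\leq\frac{\tau\|\xb^{(0)}-\z^{(0)}\|^2}{W_R}.
\end{align*}
\end{lemma}
\begin{proof}
For any matrix $\mathbf{M}$, the two terms of $\mathbf{M}\bV=\mathbf{M}(\bW-\bJ)+(1-p)\mathbf{M}\bJ$ are orthogonal,
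so Assumption \ref{as:mixing} gives $\|\mathbf{M}\bV\|_F^2\leq(1-p)\|\mathbf{M}\|_F^2$.

Delaying a sequence by $k$ rounds, with zeros in front, multiplies its norm by at most $q^{k/2}$.
As $\sqrt q\leq1+\frac p4$ and $\sqrt{1-p}\leq1-\frac p2$, the norm of $\T$ is at most
\begin{align*}
\sum_{k\geq1}\left(1+\tfrac p4\right)^k\left(1-\tfrac p2\right)^{k-1}
\leq\tfrac54\sum_{k\geq1}\left(1-\tfrac p4\right)^{k-1}=\tau .
\end{align*}
The summands of $(\T\bN)^{(r)}$ are martingale differences and hence orthogonal in $L^2$.
Therefore $\E\|(\T\bN)^{(r)}\|_F^2\leq n\sigma^2\sum_{k\geq1}(1-p)^{k-1}=n\sigma^2/p$ for every $r$.
The last bound follows from $\|\bY^{(0)}\|_F^2=n\|\xb^{(0)}-\z^{(0)}\|^2$ and
$\sum_{r\geq0}q^{r+1}(1-p)^r\leq\frac32\sum_{r\geq0}(1-\frac p2)^r\leq\tau$.
\end{proof}

\subsection{Convergence Analysis}

\begin{lemma}[Descent Lemma]
\label{lem:descent}
In the non-convex case,
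\begin{align}
\label{eq:descent_nc}
g^2\leq\frac{2(f(\xb^{(0)})-f^\star)}{\eta W_R}+\frac{\eta L\sigma^2}{n}+L^2\avg\Xi .
\end{align}
Under Assumption \ref{as:convex}, with $\Delta^{(r)}\coloneqq f(\xb^{(r)})-f^\star$ and $\delta^{(r)}\coloneqq\|\xb^{(r)}-\x^\star\|^2$,
\begin{align}
\label{eq:descent_c}
\avg\Delta+\frac\mu2\,\E\delta^{(R+1)}\leq\frac{\delta^{(0)}}{\eta W_R}+\frac{\eta\sigma^2}{n}+2L\avg\Xi .
\end{align}
\end{lemma}
\begin{proof}
Let $\E_r$ condition on the samples drawn before round $r$, and omit the superscript $(r)$.
By Eq. \eqref{eq:mean}, the step $\xb^{(r+1)}-\xb$ has conditional mean $-\eta\h$
and conditional variance at most $\eta^2\sigma^2/n$.
Smoothness and $\eta L\leq1$ give
\begin{align*}
\E_rf(\xb^{(r+1)})
&\leq f(\xb)-\eta\langle\nabla f(\xb),\h\rangle+\frac\eta2\|\h\|^2+\frac{\eta^2L\sigma^2}{2n} \\
&=f(\xb)-\frac\eta2\|\nabla f(\xb)\|^2+\frac\eta2\|\h-\nabla f(\xb)\|^2+\frac{\eta^2L\sigma^2}{2n}.
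\end{align*}
Applying Eq. \eqref{eq:h}, taking expectations, and summing over $r$ proves Eq. \eqref{eq:descent_nc}.

Under Assumption \ref{as:convex}, split $\xb-\x^\star=(\xb-\x_i)+(\x_i-\x^\star)$.
Using smoothness for the first part and $\mu$-convexity for the second, we get
\begin{align*}
\langle\nabla f_i(\x_i),\xb-\x^\star\rangle
\geq f_i(\xb)-f_i(\x^\star)-\frac L2\|\xb-\x_i\|^2+\frac\mu2\|\x_i-\x^\star\|^2 .
\end{align*}
Averaging over $i$ and using Jensen's inequality gives $2\langle\h,\xb-\x^\star\rangle\geq2\Delta-L\Xi+\mu\delta$.
Smoothness also gives $f^\star\leq f(\xb-\frac1L\nabla f(\xb))\leq f(\xb)-\frac1{2L}\|\nabla f(\xb)\|^2$, that is,
\begin{align}
\label{eq:grad_gap}
\|\nabla f(\xb)\|^2\leq2L\Delta .
\end{align}
With Eq. \eqref{eq:h}, this yields $\|\h\|^2\leq4L\Delta+2L^2\Xi$. Since $\eta L\leq\frac14$ and $1-\mu\eta\leq q^{-1}$,
\begin{align*}
\E_r\delta^{(r+1)}
\leq\delta-2\eta\langle\h,\xb-\x^\star\rangle+\eta^2\|\h\|^2+\frac{\eta^2\sigma^2}{n}
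\leq q^{-1}\delta-\eta\Delta+2\eta L\Xi+\frac{\eta^2\sigma^2}{n}.
\end{align*}
Multiply by $w^{(r)}/(\eta W_R)$, take expectations, and sum over $r$.
The terms in $\delta$ telescope.
The coefficient of $\E\delta^{(R+1)}$ is $w^{(R)}/(\eta W_R)\geq\frac\mu2$,
because $\frac{\mu\eta}2W_R=(1-q^{-1})W_R=w^{(R)}-1$.
This proves Eq. \eqref{eq:descent_c}.
\end{proof}

The next lemma is the core of the proof. It does not use convexity.

\begin{lemma}[Consensus Distance]
\label{lem:consensus}
For every choice of $\z^{(0)}$ in Eq. \eqref{eq:init},
\begin{align*}
L\avg\Xi\leq\frac{g^2}{16L}+\frac{12L\kappa^2\sigma^2\eta^2}{p}+\frac{\|\xb^{(0)}-\z^{(0)}\|^2}{\eta W_R}.
\end{align*}
\end{lemma}
\begin{proof}
Lemma \ref{lem:reform} gives $\bY=\bY_{\mathrm{init}}-\eta\T\bB+\eta\T\bU$.
Since $\bV$ commutes with $\bW$, it also gives $\bU=(\T\bB)(\bI-\bW)-\T\bQ$.
By Lemma \ref{lem:filter} and $\kappa=1+\tau\sqrt{b'}$,
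\begin{align}
\label{eq:gain}
\|\bY\|_w\leq\|\bY_{\mathrm{init}}\|_w+\eta\kappa\|\T\bB\|_w+\eta\tau^2\|\bQ\|_w .
\end{align}
We bound the two inputs. By the definition of $\bH$,
\begin{align*}
\bB=\bN+\big(\nabla f(\bX)-\nabla f(\bZ)\big)(\bI-\bJ)+\h\one^\top .
\end{align*}
The second term has norm at most $L\|\bY\|_w$ by smoothness,
and the third has norm at most $g+L\|\bY\|_w$ by Eq. \eqref{eq:h}.
Moreover, $\|\bH^{(r+1)}-\bH^{(r)}\|_F\leq L\|\bZ^{(r+1)}-\bZ^{(r)}\|_F=pL\|\bY^{(r)}\bJ\|_F$,
and $\|\bY^{(r)}(\bW-\bJ)\bLam\|_F\leq a\|\bY^{(r)}\|_F$ by Assumption \ref{as:mixing}. Thus
\begin{align*}
\|\T\bB\|_w\leq\frac{\sigma}{\sqrt p}+\tau g+2\tau L\|\bY\|_w,
\qquad
\|\bQ\|_w\leq(a+pL)\|\bY\|_w .
\end{align*}
Insert these into Eq. \eqref{eq:gain}.
By Eq. \eqref{eq:s} and $\kappa\geq1$, the coefficient of $\|\bY\|_w$ on the right-hand side is
$\eta(2\kappa\tau L+5\tau L+\tau^2a)\leq\frac{\eta s}2\leq\frac12$,
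and the coefficient of $g$ is $\eta\kappa\tau\leq\frac1{14L}$. Hence
\begin{align*}
\|\bY\|_w\leq\frac{g}{7L}+\frac{2\eta\kappa\sigma}{\sqrt p}+2\|\bY_{\mathrm{init}}\|_w .
\end{align*}
Squaring and using Eq. \eqref{eq:h}, we obtain
$\avg\Xi\leq\frac{3g^2}{49L^2}+\frac{12\eta^2\kappa^2\sigma^2}{p}+12\|\bY_{\mathrm{init}}\|_w^2$.
The claim follows from Lemma \ref{lem:filter}, $\frac3{49}\leq\frac1{16}$, and $12\tau L\leq\frac1\eta$.
\end{proof}

\subsection{Convergence Rates}
\label{sec:rates}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Insert Lemma \ref{lem:consensus} into Lemma \ref{lem:descent}.
In the non-convex case, $\z^{(0)}=\xb^{(0)}$, so
\begin{align*}
\frac{15}{16}\,g^2\leq\frac{2r_0}{\eta W_R}+\frac{L\sigma^2}{n}\eta+\frac{12L^2\kappa^2\sigma^2}{p}\eta^2 .
\end{align*}
In the convex cases, $\|\xb^{(0)}-\z^{(0)}\|^2\leq r_0$, and $g^2\leq2L\avg\Delta$ by Eq. \eqref{eq:grad_gap}, so
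\begin{align*}
\frac34\avg\Delta+\frac\mu2\,\E\delta^{(R+1)}
\leq\frac{3r_0}{\eta W_R}+\frac{\sigma^2}{n}\eta+\frac{24L\kappa^2\sigma^2}{p}\eta^2 .
\end{align*}
We have $\kappa^2\sigma^2\leq26\tilde\sigma^2$ by the Cauchy--Schwarz inequality.
Thus, for every $0<\eta\leq\frac1s$, the error in each case is at most an absolute constant times
\begin{align}
\label{eq:Phi}
\Phi(\eta)\coloneqq\frac{r_0}{\eta W_R}+u\eta+v\eta^2,
\end{align}
where $(u,v)=(\frac{L\sigma^2}{n},\frac{L^2\tilde\sigma^2}{p})$ in the non-convex case
and $(u,v)=(\frac{\sigma^2}{n},\frac{L\tilde\sigma^2}{p})$ in the convex cases.
It remains to choose $\eta$.
We may assume that $r_0>0$, since otherwise $\xb^{(0)}$ is optimal and $\eta=0$ suffices.
If $\sigma=0$, both choices below are to be read as $\eta=\frac1s$.

\textbf{Non-convex and General Convex:}
Use Eq. \eqref{eq:Phi} with $R-1$ in place of $R$, so that the total weight is $R$.
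Take $\eta=\min\{\frac1s,(\frac{r_0}{uR})^{1/2},(\frac{r_0}{vR})^{1/3}\}$.
Bounding $\frac1\eta$ by the sum of the three reciprocals gives
\begin{align*}
\Phi(\eta)\leq\frac{sr_0}{R}+2\sqrt{\frac{ur_0}{R}}+2\left(\frac{vr_0^2}{R^2}\right)^{\frac13}.
\end{align*}

\textbf{Strongly Convex:}
Let $\ell\coloneqq\max\{1,\log\frac{r_0\mu^2(R+1)^2}{u}\}$ and take $\eta=\min\{\frac1s,\frac{2\ell}{\mu(R+1)}\}$.
We have $W_R\geq w^{(R)}\geq\exp[\mu\eta(R+1)/2]$.
If $\eta=\frac1s$, the first term of $\Phi(\eta)$ is therefore at most $r_0s\exp[-\frac{\mu(R+1)}{2s}]$.
Otherwise, it is at most $r_0\mu(R+1)e^{-\ell}\leq\frac{u}{\mu(R+1)}$.
In either case,
\begin{align*}
\Phi(\eta)\leq r_0s\exp\left[-\frac{\mu(R+1)}{2s}\right]+\frac{3\ell u}{\mu(R+1)}+\frac{4\ell^2v}{\mu^2(R+1)^2}.
\end{align*}
Substituting the values of $u$ and $v$ gives the three stated rates.
\end{proof}

\end{document}
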